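# Stable Log-Linear Interpolation of Backoff Models with Unknown-Word $n$-grams is Inefficient in the Worst Case

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how badly the linear-size offline interpolation of Heafield et al. (2016) can fail when vocabularies differ and the unknown word occurs inside $n$-grams. Two models with $N$ entries in total can force a combined backoff model to have $\Omega(N^n)$ entries. We then allow any representation that stores $S$ real numbers, reads $t$ of them per query, and is numerically stable in a Lipschitz sense. Fix $k\ge2$ models, order $n\ge3$, and nonzero weights, and let $\beta=\min(k,n-1)$. Once $t$ exceeds a constant, the worst-case cost of exact normalized queries is $S=N+(N/t)^\beta$, up to logarithmic factors. The lower bound permits subtraction, nonlinear preprocessing, and branching, and uses no hardness conjecture. If stability is global and the locations read do not depend on parameter values, then $N^{o(1)}$ reads require $N^{\beta-o(1)}$ space even when probabilities may be wrong by a factor of $N^{o(1)}$.

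## 1 Introduction

Log-linear interpolation (Klakow, 1998) combines language models $p_1,\dots,p_k$ by a weighted product

$$P(x\mid h)=\prod_i p_i(x\mid h)^{\lambda_i}$$

which is normalized over the combined vocabulary $V$:

$$p_{LL}(x\mid h)=\frac{P(x\mid h)}{Z(h)},\qquad Z(h)=\sum_{x\in V}P(x\mid h).$$

Here $h\in V^{n-1}$ is a history. Each $p_i$ is a backoff model (Katz, 1987) of order at most $n$ with vocabulary $V_i$. It has a set of seen strings, or *entries*, that includes every unigram and is closed under nonempty substrings. In a context $g$,

$$p_i(x\mid g)=\begin{cases}\text{a stored probability}&\text{if } gx \text{ is seen}\\ b_i(g)\,p_i(x\mid g^-)&\text{otherwise}\end{cases}$$

where $g^-$ drops the first word of $g$ and $b_i(g)=1$ for unseen $g$. All values are positive, and each model sums to one over $V_i$ in every context. We write $N$ for the total number of entries.

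Heafield et al. (2016) collapse $p_{LL}$ into a backoff model on the union of the entries, so that $O(N)$ space gives constant-time queries. Their argument is valid when the vocabularies agree. It is also valid in the case they call typical, where the unknown word occurs only as a unigram.

Models are also trained by replacing rare words in the text with the unknown word (Chelba et al., 2014), which we write $\diamond$. It then occurs in $n$-grams like any other word. Model $i$ reads text through the map $\pi_i$ that fixes $V_i$ and sends everything else to $\diamond$, so $p_i(x\mid h)$ means $p_i(\pi_i(x)\mid\pi_i(h))$.¹ We find the worst-case cost of interpolation in this setting.

The backoff format fails first: two models can require a constant fraction of all possible $n$-grams (§3.1). A different format might do better, so we consider every numerically stable way of storing the model (§3.2). With

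$$\beta=\min(k,n-1)$$

we show that $O(N+(N/t)^\beta)$ stored numbers suffice for exact queries with $O(t)$ reads (§4). Our main result is that stable formats cannot improve on this in the worst case, apart from logarithmic factors, even when the vocabularies are nested (§5). For four 5-gram models, constant-time stable queries can require about $N^4$ space, and linear space can require about $N^{3/4}$ reads per query.

Throughout, $k$, $n\ge2$, and the weights $\lambda_i\ne0$ are fixed, and hidden constants may depend on them. Logarithms are natural unless marked.

¹ One may also multiply $p_i(\diamond\mid h)$ by a fixed positive constant to share it among missing words. The only change to the proofs is that the base $|V|$ in §5.1 may need to be larger.

## 2 Related Work

Whittaker and Klakow (2002) used backoff structure to compute and cache normalizers, and Heafield et al. (2016) moved the computation offline. Maximum entropy models have related methods (Lafferty and Suhm, 1995; Wu and Khudanpur, 2000), which are known to slow down when features overlap without nesting. Andreas et al. (2015) analyze the accuracy lost by self-normalization. We know of no earlier superlinear space lower bound for normalized log-linear interpolation of backoff models.

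Our problem resembles weighted set intersection. Cohen and Porat (2010) tabulate answers for large sets and scan small ones. Goldstein et al. (2017) extend this to disjointness of $k$ sets, obtaining $S=O((N/t)^k)$, and conjecture that it is optimal. Our upper bound adapts their idea to backoff chains while avoiding subtraction.

The closest lower bound is due to Afshani and Nielsen (2016), following Dietz et al. (1995). For sums over the intersection of two sets, they prove $St^2=\Omega(N^2/\log^4N)$ in the semigroup model, where one may only store sums and add them. We borrow their plan of showing that each stored value helps few queries. Our stored values need not be sums, so we apply the plan to their gradients. This gives a bound for every $\beta\ge2$ and also handles approximate answers.

For unrestricted data structures, the best known query lower bounds are logarithmic (Larsen, 2012; Dvir et al., 2019). Garg et al. (2026) obtain bounds for set intersection when the input is kept verbatim alongside a sketch. Several conjectures used for conditional bounds were refuted by Alman and Vassilevska Williams (2026), whose data structure we discuss in §6.2.

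Deriving complexity bounds from numerical stability goes back to Miller (1975), who did so for matrix multiplication. Requiring both an encoder and a decoder to be Lipschitz is the idea behind the stable manifold widths of Cohen et al. (2022). We add a limit on how many encoded values a query reads.

## 3 Unknown Words

We first show that the backoff format can explode, then define the class of formats that might replace it.

### 3.1 Backoff Format

The proof of offline interpolation infers that an $n$-gram missing from the union backs off in every component. Table 1 shows how this can fail. The bigram B B is missing from the union, but $p_1$ reads it as $\diamond\diamond$ and finds it. A backoff model on the union would predict the same distribution after A as after B.

| $x$ | $p_1(x\mid \mathrm A)$ | $p_1(x\mid\diamond)$ | $p_2(x)$ | $p_{LL}(x\mid \mathrm A)$ | $p_{LL}(x\mid \mathrm B)$ |
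|---|---|---|---|---|---|
| A | 1/2 | 1/3 | 1/3 | 1/3 | 1/5 |
| B | | | 1/3 | 1/3 | 2/5 |
| $\diamond$ | 1/2 | 2/3 | 1/3 | 1/3 | 2/5 |

Table 1: Interpolation with $\lambda_1=\lambda_2=1$. Model $p_1$ does not know B. The only bigram is $\diamond\diamond$, in $p_1$.

Adding a few entries or tolerating some error does not repair the problem.

**Theorem 1.** *For every $m\ge1$ and $\varepsilon\ge0$, there are two models with $3m+n+1$ entries in total and the following property. Any backoff model $q$ over $V$ with $|\log q(x\mid h)-\log p_{LL}(x\mid h)|\le\varepsilon$ on all queries has at least $m^n$ entries.*

**Proof.** Model $p_2$ is the uniform unigram model on $\diamond,\mathrm A_1,\dots,\mathrm A_m,\mathrm B_1,\dots,\mathrm B_m$. Model $p_1$ knows $\diamond$ and the words $\mathrm A_r$. Its other entries are $\diamond^2,\dots,\diamond^n$. It is uniform in every context except $\diamond^{n-1}$, where $\diamond$ has probability $\kappa/(m+\kappa)$ and the backoff is $(m+1)/(m+\kappa)$. Choose $\kappa$ with $|\lambda_1|\log\kappa>4\varepsilon$.

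Take indices $r,s$ and a string $g$ of $n-2$ B-words. The odds of $\mathrm B_s$ against $\mathrm A_s$ under $p_{LL}$ are $1$ after $\mathrm A_rg$ and $\kappa^{\lambda_1}$ after $\mathrm B_rg$. Suppose that $q$ lacks all four of

$$\mathrm A_r\,g\,\mathrm A_s,\qquad \mathrm A_r\,g\,\mathrm B_s,\qquad \mathrm B_r\,g\,\mathrm A_s,\qquad \mathrm B_r\,g\,\mathrm B_s.$$

Then its odds after both histories equal $q(\mathrm B_s\mid g)/q(\mathrm A_s\mid g)$. This forces $|\lambda_1|\log\kappa\le4\varepsilon$, a contradiction. The $m^n$ choices of $(r,g,s)$ give disjoint quadruples. $\square$

Listing every string of length at most $n$ takes $O(N^n)$ entries, so the bound is tight. However, this example has only two distinct normalizers, and keeping them next to the components would be cheap. To show that normalization itself is expensive, we need to allow other formats.

### 3.2 Stable Schemes

A *skeleton* consists of the vocabularies and entries of the components. Its *parameter vector* $\theta$ lists the log probabilities and log backoffs. Let $\Theta$ be the set of vectors for which the components are normalized. Open sets are taken relative to $\Theta$.

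A *scheme* for a skeleton stores $S\ge1$ real *cells* $c_1(\theta),\dots,c_S(\theta)$. On query $(h,x)$, it reads at most $t$ cells and returns an answer $F_\theta(h,x)$. It has *error* $\varepsilon$ if every answer is within $\varepsilon$ of $\log p_{LL}(x\mid h)$, and is *exact* if $\varepsilon=0$. Computation is free, as is knowledge of the skeleton and weights.

Some restriction is needed because the digits of one real number could hold the whole model. We ask that small errors stay small.

**Definition 1.** Let $L\ge1$. A scheme is *$L$-stable on* $U\subseteq\Theta$ if each query reads a fixed set $J$ of cells throughout $U$ and, after rescaling each cell by a positive constant, all $\theta,\theta'\in U$ satisfy

$$|c_j(\theta)-c_j(\theta')|\le\|\theta-\theta'\|_\infty\quad\text{for every } j,\tag{1}$$

$$|F_\theta(h,x)-F_{\theta'}(h,x)|\le L\max_{j\in J}|c_j(\theta)-c_j(\theta')|.\tag{2}$$

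It is *globally $L$-stable* if this holds for $U=\Theta$. It is *locally $L$-stable* if every nonempty open set contains a nonempty open $U$ on which it is $L$-stable.

Condition (1) measures each cell in units of its own sensitivity to the parameters. Condition (2) says that a query amplifies changes in those units by at most $L$.

Cells may be nonlinear functions of the entire model. Queries may subtract, provided cancellation is bounded. Local stability also permits sorting and other branching on the signs of finitely many continuous quantities, since any open set contains a smaller one on which those signs are constant.

Let $\Lambda=\max(1,\sum_i|\lambda_i|)$. Each $\log p_i(x\mid h)$ is a sum of at most $n$ parameters, so $\log P$ and $\log Z$ are $n\Lambda$-Lipschitz in $\|\cdot\|_\infty$. Online normalization is therefore globally $2n\Lambda$-stable. Where the collapsed model of Heafield et al. (2016) applies, its log values are $3n\Lambda$-Lipschitz and a query adds at most $n$ of them. It is therefore globally $3n^2\Lambda$-stable.

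## 4 Normalizing by Blocks

We group histories whose distributions have the same shape outside a short list of words. Everything outside the list can then be summed offline.

The *type* of a word $x$ is $\{i:\pi_i(x)\ne\diamond\}$, so there are at most $2^k$ types. A *block* is a set of histories with a list $X\subseteq V$ and an *anchor* string $g_i$ for each model. For every history $h$ in the block and every $i$, we require that:

- $g_i$ is a suffix of $\pi_i(h)$;
- if $g$ is a longer suffix of $\pi_i(h)$ and $gx$ is seen in model $i$, then $x\in X$.

**Lemma 1.** *For every skeleton and integer $u\ge1$, the histories can be partitioned into $O((1+N/u)^\beta)$ blocks whose lists have size $O(u)$.*

**Proof.** We give one partition with exponent $k$ and another with exponent $n-1$.

*By model.* The empty string and the entries of model $i$ shorter than $n$ form a tree in which the parent of $g$ is $g^-$. Let $s_i(g)=\{x:gx\text{ is seen in model }i\}$, so $\sum_g|s_i(g)|\le N$. Strings outside the tree have no seen continuation, by substring closure.

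List the nodes in preorder and cut the list into runs. A run starts with a *head*. It then takes further nodes, its *followers*, as long as their values $|s_i(g)|$ total at most $u$. The followers of a run together with the next head total more than $u$, so there are at most $1+N/u$ runs.

For a history $h$, find the longest suffix of $\pi_i(h)$ in the tree and note its run. Starting there, walk towards the root until reaching a node that is not a follower of that run. This node is the anchor. It comes no later than the head in preorder. Since subtrees are contiguous, it is the head or an ancestor of the head. Each run thus has at most $n$ anchors.

Group histories by their run and anchor in every model. Let $X$ be the union of $s_i(g)$ over the followers of the $k$ runs. This gives at most $(n(1+N/u))^k$ blocks with $|X|\le ku$.

*By position.* The *load* of a word $w\ne\diamond$ is the number of entries $gx$, over all models, with $w$ in $g$. Loads total at most $nN$. Call $w\ne\diamond$ *light* if its load is at most $u$. Every other word, including $\diamond$, forms a singleton group. Pack the light words of each type into groups, closing a group once its load exceeds $u$. There are at most $1+nN/u+2^k$ groups in all, and each light group has load at most $2u$.

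A block is a product of $n-1$ groups. Its list contains the last word of every entry counted in the load of one of its light groups, so $|X|\le2nu$. The anchor $g_i$ is the longest suffix of $\pi_i(h)$ with no light word. It is the same throughout the block because $\pi_i$ either keeps all of a light group or sends all of it to $\diamond$. Any longer suffix contains a word from one of the block's light groups, so its seen continuations are in $X$. $\square$

**Theorem 2.** *For every skeleton and integer $u\ge1$, there is an exact, globally $4n\Lambda$-stable scheme with $t=O(u)$ and*

$$S=O\big(N+(N/u)^\beta\big).$$

**Proof.** Consider a block from Lemma 1 and words $x,y\notin X$ of the same type. If model $i$ reads both as $\diamond$, it gives them equal probability. Otherwise, both queries back off to $g_i$ and collect the same backoff weights. In either case, $p_i(x\mid h)/p_i(y\mid h)$ is the same for all $h$ in the block.

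For each type $\tau$ that occurs outside $X$, choose a word $y_\tau\notin X$ of that type. We store the parameters and, for each block, the values

$$\sigma_\tau=\log\sum_{x\notin X\text{ of type }\tau}\frac{P(x\mid h)}{P(y_\tau\mid h)}$$

which do not depend on the choice of $h$ in the block. A query computes $\log P(x\mid h)-\log Z(h)$ using

$$Z(h)=\sum_{y\in X}P(y\mid h)+\sum_\tau P(y_\tau\mid h)\,e^{\sigma_\tau}.$$

It reads at most $kn(1+|X|+2^k)+2^k$ cells, at locations determined by the query and skeleton.

Each $\sigma_\tau$ is $2n\Lambda$-Lipschitz, so dividing it by $2n\Lambda$ gives (1). Suppose that every rescaled cell read changes by at most $\delta$. Then each $\log P$ changes by at most $n\Lambda\delta$, and the logarithm of each term of $Z(h)$ changes by at most $3n\Lambda\delta$. All terms are positive, so the answer changes by at most $4n\Lambda\delta$. $\square$

## 5 Lower Bound

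This section assumes $\beta\ge2$ and $N\ge2k$. The gradient of a log normalizer is a probability distribution over words. Stability forces it to be a combination, with small coefficients, of the gradients of the cells read. We build models in which no cell can contribute much to many of these distributions.

### 5.1 Hard Models

The skeleton has a set $Y$ of $d$ *targets* and *cues* $w_{i,r}$ for $1\le i\le\beta$ and $r\in[R]=\{1,\dots,R\}$. For $i\le\beta$, let

$$V_i=\{\diamond\}\cup Y\cup\{w_{j,r}:j\ge i,\ r\in[R]\}.$$

Any remaining models have only the unigram $\diamond$ and contribute a factor of one. The vocabularies are nested.

Define the context $g_{i,r}=w_{i,r}\diamond^{i-1}$. The entries of model $i\le\beta$ are its unigrams, the strings $g_{i,r}\,y$ for $r\in[R]$ and $y\in Y$, and their substrings. These have length at most $\beta+1\le n$. The total number of entries is at most

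$$k(1+d+\beta R+n^2Rd)\le2kn^2Rd.$$

For each tuple $\mathbf r\in[R]^\beta$, consider the history

$$h_{\mathbf r}=\diamond^{\,n-1-\beta}\,w_{\beta,r_\beta}\cdots w_{2,r_2}\,w_{1,r_1}.$$

Model $i$ does not know the last $i-1$ words, so it reads a history ending in $g_{i,r_i}$. No longer suffix is seen, because cues occur only at the start of entries. Hence $p_i(x\mid h_{\mathbf r})=p_i(x\mid g_{i,r_i})$. In effect, the unknown word lets each model condition on a different position.

Next, take sets $Y_{i,r}\subseteq Y$ with $Y_{1,r}=Y$ such that every intersection

$$T_{\mathbf r}=Y_{1,r_1}\cap\dots\cap Y_{\beta,r_\beta}$$

is nonempty. We define a parameter vector $\theta^*$ by setting every probability to $1/|V_i|$ and every backoff to one, except in the contexts $g_{i,r}$. There, probability is proportional to $|V|^{1/\lambda_i}$ on $Y_{i,r}$ and to $1$ on the rest of $V_i$. This is a backoff model: targets are stored, and other words back off to a uniform distribution.

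Under $\theta^*$, the weight $P(x\mid h_{\mathbf r})$ is proportional to $|V|$ raised to the number of sets $Y_{i,r_i}$ containing $x$. Each word of $T_{\mathbf r}$ has weight $|V|^\beta$, and all other words together have less than that. Therefore

$$p_{LL}(y\mid h_{\mathbf r})>\frac1{2|T_{\mathbf r}|}\quad\text{for all }\mathbf r\text{ and all }y\in T_{\mathbf r}.\tag{3}$$

We also need to move within $\Theta$. Given any $\theta\in\Theta$ and $a\in\mathbb R^{[R]\times Y}$, define the *tilt* $\theta^a$ as follows. For each $r$, multiply $p_1(y\mid w_{1,r})$ by $e^{a(r,y)/\lambda_1}$ for every target $y$. Then divide these probabilities and $b_1(w_{1,r})$ by the new total mass in that context. No longer seen context ends in $w_{1,r}$, so $\theta^a\in\Theta$. The logarithms of the multiplier and of the total are each $1/|\lambda_1|$-Lipschitz in $a$, which gives

$$\|\theta^a-\theta^{a'}\|_\infty\le\mu\|a-a'\|_\infty,\qquad\mu=2/|\lambda_1|.\tag{4}$$

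Let $G_{\mathbf r}(a)$ be $-\log p_{LL}(\diamond\mid h_{\mathbf r})$ under $\theta^a$. Set $a(r,x)=0$ for $x\notin Y$ and indicate parameters by superscripts. Then

$$G_{\mathbf r}(a)=G_{\mathbf r}(0)+\log\sum_{x\in V}p^\theta_{LL}(x\mid h_{\mathbf r})\,e^{a(r_1,x)}\tag{5}$$

and so

$$\frac{\partial G_{\mathbf r}}{\partial a(r_1,y)}=p^{\theta^a}_{LL}(y\mid h_{\mathbf r}).\tag{6}$$

### 5.2 Counting Cells

Given $N$, $t$, and an integer $M\ge1$, we set

$$\ell=6\beta M\lceil\log_2N\rceil,\qquad d=4t\ell(12M)^{\beta-1},\qquad R=\left\lfloor\frac N{2kn^2d}\right\rfloor.$$

The skeleton then has at most $N$ entries. If $R=0$, the bound (8) below is $O(1)$ and holds for any scheme, so we assume $R\ge1$. In particular, $R,d\le N$.

**Lemma 2.** *The sets $Y_{i,r}$ can be chosen so that every $T_{\mathbf r}$ is nonempty and the following holds. Let $v_1,\dots,v_S$ be nonnegative vectors on $[R]\times Y$, each summing to at most one. Suppose that for every $\mathbf r$ there are a set $J$ of at most $t$ indices and coefficients $\alpha_j\ge0$ with $\sum_{j\in J}\alpha_j\le M$ and*

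$$\sum_{j\in J}\alpha_j\,v_j(r_1,y)\ge\frac1{|T_{\mathbf r}|}\quad\text{for all }y\in T_{\mathbf r}.\tag{7}$$

*Then*

$$S\ge\frac{R^\beta}{2M\ell^{\beta-1}}=\Omega\left(\frac{(N/t)^\beta}{M^{\beta(\beta+1)}\log^{2\beta-1}N}\right).\tag{8}$$

**Proof.** For $i\ge2$, put each target in each $Y_{i,r}$ independently with probability $1/(12M)$. We need two properties.

(a) Every $T_{\mathbf r}$ has at least $2t\ell$ words.

(b) For every $i\ge2$, every $Q\subseteq[R]$, and every $W\subseteq Y$ with $|Q|=|W|=\ell$, fewer than $\ell^2/(2M)$ pairs $(r,y)\in Q\times W$ have $y\in Y_{i,r}$.

The size of $T_{\mathbf r}$ is binomial with mean $4t\ell$. By the Chernoff bound, it falls below half its mean with probability at most $e^{-t\ell/2}\le N^{-3\beta}$. There are at most $N^\beta$ tuples, so (a) fails with probability less than $1/2$.

For (b), let $m=\ell^2/(2M)=3\beta\ell\lceil\log_2N\rceil$. A given choice of $(i,Q,W)$ fails with probability at most

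$$\binom{\ell^2}{m}(12M)^{-m}\le(e/6)^m\le2^{-m}\le N^{-3\beta\ell}.$$

There are at most $\beta N^{2\ell}$ choices, so (b) also fails with probability less than $1/2$. Fix sets with both properties.

Let $\bar v_j$ be $v_j$ with every coordinate above $1/\ell$ replaced by zero. This changes fewer than $\ell$ coordinates. Say that $j$ *serves* $\mathbf r$ if

$$\sum_{y\in T_{\mathbf r}}\bar v_j(r_1,y)\ge\frac1{2M}.$$

Every tuple is served. Indeed, replacing $v_j$ by $\bar v_j$ affects (7) for at most $t\ell$ words, which by (a) is at most half of $T_{\mathbf r}$. Summing over the other words gives

$$\sum_{j\in J}\alpha_j\sum_{y\in T_{\mathbf r}}\bar v_j(r_1,y)\ge\frac12$$

and the coefficients total at most $M$.

Now fix $j$ and count the tuples it serves. Since $\bar v_j$ sums to at most one, they use at most $2M$ values of $r_1$. Fix one such value and write $f(y)=\bar v_j(r_1,y)$. For each $i\ge2$, a served tuple has $f$-mass at least $1/(2M)$ on $Y_{i,r_i}$, which contains $T_{\mathbf r}$.

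Suppose that a set $Q$ of $\ell$ values of $r_i$ had this property. Let $\deg(y)$ count the $r\in Q$ with $y\in Y_{i,r}$, and let $W$ contain the $\ell$ targets of largest degree. Because $f\le1/\ell$ and $f$ sums to at most one,

$$\frac\ell{2M}\le\sum_yf(y)\deg(y)\le\frac1\ell\sum_{y\in W}\deg(y).$$

This contradicts (b). Thus $j$ serves at most $2M\ell^{\beta-1}$ of the $R^\beta$ tuples. The asymptotic form follows by substituting $R\ge N/(4kn^2d)$. $\square$

### 5.3 Exact Queries

It remains to extract the vectors $v_j$ from a scheme. For exact schemes, gradients at a single point suffice, which is why branching does not help.

**Theorem 3.** *Let $\beta\ge2$. For every $N\ge2k$, $t\ge1$, and $L\ge1$, there is a skeleton with nested vocabularies and at most $N$ entries on which every exact, locally $L$-stable scheme with $t$ reads has*

$$S=\Omega\left(N+\frac{(N/t)^\beta}{L^{\beta(\beta+1)}\log^{2\beta-1}N}\right).$$

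**Proof.** It suffices to give a skeleton for each term. We start with the second, using §5.1 and §5.2 with $M=\lceil2\mu L\rceil$.

The parameters satisfying (3) form an open set that contains $\theta^*$. Inside it, take a nonempty open $U$ on which the scheme is $L$-stable, and fix $\theta\in U$. By (4), $\theta^a\in U$ for all $a$ in an open ball around zero. By (1) and (4), the functions

$$C_j(a)=c_j(\theta^a)/\mu$$

are 1-Lipschitz in $\|\cdot\|_\infty$ on this ball.

Lipschitz functions on open subsets of Euclidean space are differentiable almost everywhere (Rademacher's theorem). Choose $a$ in the ball where every $C_j$ is differentiable. Let $v_j$ be the coordinatewise absolute value of $\nabla C_j(a)$. Differentiating along the vector of signs of this gradient shows that $v_j$ sums to at most one.

Let $J$ be the set read by the query $(h_{\mathbf r},\diamond)$, whose answer is $-G_{\mathbf r}$. For any direction $z$, apply (2) to $\theta^{a+\eta z}$ and $\theta^a$, divide by $\eta>0$, and let $\eta\to0$. This gives

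$$|\nabla G_{\mathbf r}\cdot z|\le\mu L\max_{j\in J}|\nabla C_j\cdot z|.$$

No hyperplane can therefore strictly separate $\nabla G_{\mathbf r}$ from the convex hull of the vectors $\pm\mu L\nabla C_j$ with $j\in J$. So it lies in that hull:

$$\nabla G_{\mathbf r}=\sum_{j\in J}\gamma_j\nabla C_j,\qquad\sum_{j\in J}|\gamma_j|\le\mu L.$$

By (6) and (3), coordinate $(r_1,y)$ of the left side exceeds $1/(2|T_{\mathbf r}|)$ for every $y\in T_{\mathbf r}$. Hence (7) holds with $\alpha_j=2|\gamma_j|$, and Lemma 2 gives the second term.

For the first term, let all components be unigram models over the same $\lfloor N/k\rfloor$ words. Tilt and renormalize the unigram probabilities of $p_1$ in the same way. The gradients of the answers span a space of dimension $\lfloor N/k\rfloor-1$. As above, they lie in the span of the $S$ cell gradients, so $S\ge\lfloor N/k\rfloor-1=\Omega(N)$. $\square$

For constant $L\ge4n\Lambda$ and $t$ above a constant, Theorems 2 and 3 match within a factor of $O(\log^{2\beta-1}N)$. Allowing $L=N^{o(1)}$ leaves the exponents unchanged.

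### 5.4 Approximate Queries

An approximate answer need not have the right gradient anywhere. However, it must change when one word is boosted until it dominates the normalizer. For globally stable schemes, we exploit this by averaging gradients over random tilts.

**Theorem 4.** *Let $\beta\ge2$. For every $N\ge2k$, $t\ge1$, $L\ge1$, and $\varepsilon\ge0$, there is a skeleton with nested vocabularies and at most $N$ entries on which every globally $L$-stable scheme with $t$ reads and error $\varepsilon$ has*

$$S=\Omega\left(\frac{N^\beta}{(t\,L\,e^\varepsilon\log N)^{3\beta(\beta+1)}}\right).$$

**Proof.** Use §5.1 and §5.2 with

$$H=2\log(2N)+4\varepsilon+8,\qquad K=e^{2\varepsilon+1}(4H+1),\qquad M=\lceil4K\mu Lt\rceil.$$

Take $\theta=\theta^*$. Draw the coordinates of $a$ independently from the density $e^{-z}/(1-e^{-H})$ on $[0,H]$, under which $e^z$ has mean at most $2H$. The functions $C_j(a)=c_j(\theta^a)/\mu$ are now 1-Lipschitz everywhere. Define

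$$v_j(r,y)=\mathbb E\left|\frac{\partial C_j}{\partial a(r,y)}\right|.$$

As before, each $v_j$ sums to at most one.

Fix $\mathbf r$ and $y\in T_{\mathbf r}$. Write $z=a(r_1,y)$ and $\rho=p^{\theta^*}_{LL}(y\mid h_{\mathbf r})$. By (3), $\rho>1/(2|T_{\mathbf r}|)\ge1/(2N)$. The sum in (5) has the form $\rho e^z+D$, where $D$ depends only on the other coordinates and has mean at most $2H$. By Markov's inequality, $D\le4H$ with probability at least $1/2$.

Let $z^*=\log(K/\rho)>0$. Since $H\ge8$, we have $\log(4H+1)\le H/2$, so

$$z^*\le\log(2N)+2\varepsilon+1+\log(4H+1)\le H.$$

Whenever $D\le4H$, raising $z$ from $0$ to $z^*$ increases $G_{\mathbf r}$ by

$$\log\frac{K+D}{\rho+D}\ge\log\frac K{4H+1}=2\varepsilon+1.$$

The scheme's answer $F$ to $(h_{\mathbf r},\diamond)$ must then change by at least one. It is Lipschitz in $a$ by (1), (2), and (4), so $\int_0^{z^*}|\partial F/\partial z|\,dz\ge1$. The density of $z$ is at least $e^{-z^*}=\rho/K$ on this interval. Averaging over all coordinates,

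$$\mathbb E\left|\frac{\partial F}{\partial z}\right|\ge\frac\rho{2K}>\frac1{4K|T_{\mathbf r}|}.$$

The query reads the same set $J$ for every $a$. By (2), almost everywhere,

$$\left|\frac{\partial F}{\partial z}\right|\le\mu L\sum_{j\in J}\left|\frac{\partial C_j}{\partial z}\right|.$$

Taking expectations gives (7) with every $\alpha_j=4K\mu L$. These coefficients total at most $M$, so Lemma 2 applies. Substituting $M=O(tLe^{3\varepsilon}\log N)$ into (8), each of $t$, $L$, $e^\varepsilon$, and $\log N$ has exponent at most $3\beta(\beta+1)$ in the denominator. $\square$

In particular, if $t$, $L$, and the error factor $e^\varepsilon$ are all $N^{o(1)}$, then $S\ge N^{\beta-o(1)}$. This is the same exponent that Theorem 2 achieves for exact answers with a constant number of reads.

## 6 Scope

### 6.1 Distance Bigrams

Heafield et al. (2016) propose extending their method to more general features. Our bounds apply to one of the simplest. A *distance-$i$ bigram model* is a backoff bigram model that conditions on the word $i$ positions back. Klakow (1998) interpolated such models log-linearly.

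**Corollary 1.** *For $k\ge2$ distance bigram models at distances $1,\dots,k$ over a common vocabulary, Theorems 2, 3, and 4 hold with $n=k+1$ and $\beta=k$.*

**Proof.** For Theorem 2, replace $\pi_i(h)$ by the word at distance $i$ and use the partition by model. For Theorems 3 and 4, give every model in §5.1 the vocabulary $V$ and set $g_{i,r}=w_{i,r}$. The bound on the number of entries still holds, as does $p_i(x\mid h_{\mathbf r})=p_i(x\mid g_{i,r_i})$. Equations (3) to (6) and the rest of the proofs are unchanged. $\square$

### 6.2 The Role of Stability

When $\beta=2$, the targets' contribution to $Z(h_{\mathbf r})$ is an entry in the product of an $R\times d$ matrix and a $d\times R$ matrix. For constant $L$, our proof requires $\Omega(R^2/\log N)$ cells even with $\Theta(d/\log N)$ reads.

Alman and Vassilevska Williams (2026, Theorem 3) consider such products with $R\ge d^{18}$ and polynomially bounded integer entries. They preprocess in time $O(R^2/d^{0.063})$ and return any entry in time $O(d^{0.437})$. On integer versions of our instances, exact arithmetic thus achieves savings that stable schemes cannot achieve on real parameters. We do not expect Theorem 3 to extend to unrestricted data structures.

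## 7 Conclusion

Linear-size offline interpolation relies on the components agreeing about how to read a history. With different vocabularies, unknown-word $n$-grams break that agreement. The worst-case size of the backoff format becomes $\Theta(N^n)$, and that of the best exact stable format becomes $N+(N/t)^{\min(k,n-1)}$, up to logarithmic factors. Training on a common vocabulary or confining the unknown word to unigrams avoids these costs.

Our hard models are constructed, and we have not measured the cost on models estimated from text. The constants in Theorem 2 grow exponentially with $k$, and we have not determined the exact dependence on $t$ for approximate queries.
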